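# On the Complexity of Complete Positivity for Matrices with Small Integer Entries

Claude

*Autonomous unpublished manuscript*

## Abstract

Dickinson and Gijben showed that the strong and weak membership problems for the completely positive cone are $\mathcal{NP}$-hard. Their proof is a Turing reduction through the ellipsoid method, and the entries of its matrices grow in encoding length. We determine exactly how small the entries of hard integer instances of the strong problem can be. Strong membership is $\mathcal{NP}$-hard, under many-one reductions, for matrices with entries in $\{0,1,2,3\}$, and is solvable in polynomial time for matrices with entries in $\{0,1,2\}$. We also prove that weak membership with tolerance one is $\mathcal{NP}$-hard, under many-one reductions, for integer entries bounded by a sufficiently large absolute constant. Finally, we construct matrices with entries in $\{0,1,2,3\}$ which lie outside the cone at doubly exponentially small distance, so that every integer copositive matrix separating them from it has exponential encoding length.

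## 1 Introduction

A symmetric matrix is completely positive if it equals $BB^{\mathsf T}$ for some entrywise nonnegative $B$. It is copositive if its quadratic form is nonnegative on the nonnegative orthant. These matrices form mutually dual cones, written $\mathcal C^*$ and $\mathcal C$ respectively.

Murty and Kabadi (1987) [14] proved that testing copositivity is co-$\mathcal{NP}$-complete. Dickinson and Gijben (2014) [9] proved that strong and weak membership in $\mathcal C^*$ are $\mathcal{NP}$-hard, by using a membership oracle to optimise over a section of the cone. The matrices which they submit to the oracle are iterates of the ellipsoid method. Their argument therefore gives neither a many-one reduction nor any information on matrices whose entries come from a fixed finite set.

Several restricted problems have been studied. Hoffman and Pereira (1973) [11] characterised copositivity for entries in $\{-1,0,1\}$. Chen and Xia (2026) [5] showed that testing copositivity is polynomial with one negative eigenvalue and co-$\mathcal{NP}$-complete with two. Dickinson and Dür (2012) [8] gave fast tests of complete positivity for certain sparsity patterns.

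The results closest to ours concern *binary* factors. Chvátal (1980) [6] proved that deciding whether $X=BB^{\mathsf T}$ for a $0/1$ matrix $B$ is $\mathcal{NP}$-complete when all diagonal entries are three, and polynomial when they are two. Caprara et al. (2026) [4] gave many-one reductions for the cone generated by outer products of $0/1$ vectors. In both problems discreteness is part of the definition, whereas a completely positive matrix may have arbitrary real factors. The difference is already visible in

$$\begin{pmatrix}1&1&1\\1&2&0\\1&0&2\end{pmatrix},$$

which is completely positive but has no nonnegative integer factorisation (see Berman and Levy (2025) [1]). It is a principal submatrix of every matrix $X_G$ constructed in Section 5.

Our main result is that the threshold for real factors also lies between two and three. After fixing notation in Section 2 and proving some lemmas in Section 3, we show in Section 4 that strong membership is polynomial for entries in $\{0,1,2\}$. In Section 5 we give a many-one reduction from 3-colourability to strong membership for entries in $\{0,1,2,3\}$. We know of no published hardness result for $\mathcal C^*$ over any fixed finite set of entries. Section 6 contains the matrices lying extremely close to the cone, and a separate reduction for weak membership. For the weak problem we obtain a constant bound on the entries, but do not determine the best one.

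A many-one reduction has to write down the second moments of a distribution built from a colouring, without knowing the colouring. We arrange that the colouring is needed only on a rare event. The event is forced to occur, but it can be so rare that its contribution to the moments can be cancelled exactly. The general idea of hiding a witness in order to replace an ellipsoid reduction by a many-one reduction appears in the work of Broadbent and Grilo (2022) [2] on quantum marginals. We also permute colours at random, as do Goldreich, Micali and Wigderson (1991) [10].

## 2 Notation

We write $I$ for the identity matrix, $E$ for the all-ones matrix and $\mathbf 1$ for the all-ones vector. Unless stated otherwise, norms are Euclidean for vectors and Frobenius for matrices.

As in [9], $\mathrm S(K,\delta)$ is the set of points within distance $\delta$ of $K$, and $\mathrm S(K,-\delta)$ is the set of centres of closed balls of radius $\delta$ contained in $K$. The *strong membership problem* asks whether $X\in\mathcal C^*$. The *weak membership problem* asks for a correct assertion, either that $X\in\mathrm S(\mathcal C^*,\delta)$ or that $X\notin\mathrm S(\mathcal C^*,-\delta)$. A many-one reduction is a polynomial time map of instances which preserves the answer.

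The inner product of two linear forms on $\mathbb R^d$ is that of their coefficient vectors. All measures on $\mathbb R^d$ are nonnegative and finitely supported. A measure $\mu$ is *isotropic* if $\int zz^{\mathsf T}\,d\mu(z)=I$. Constants in $O(\cdot)$ are absolute.

## 3 Gram Matrices, Links and Chains

Let $\mathcal R$ be a finite family of linear forms on $\mathbb R^d$. A *state* is a point at which all forms in $\mathcal R$ are nonnegative. A *representation* of $\mathcal R$ is an isotropic measure supported on states.

**Lemma 3.1.** *If $\mathcal R$ has a representation, then its Gram matrix is completely positive. The converse holds if $\mathcal R$ spans the space of linear forms. The product of any two orthogonal forms in $\mathcal R$ vanishes on the support of every representation.*

*Proof.* Let $R$ have the forms as its rows. A representation $\mu$ gives $RR^{\mathsf T}=\int(Rz)(Rz)^{\mathsf T}d\mu\in\mathcal C^*$.

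Conversely, let $RR^{\mathsf T}=BB^{\mathsf T}$ with $B\ge0$. The columns of $B$ lie in the range of $R$, so $B=RW$ for some $W$. If $R$ has full column rank then $WW^{\mathsf T}=I$, and unit masses at the columns of $W$ form a representation.

Finally, for orthogonal $r,r'\in\mathcal R$, the product $rr'$ is nonnegative on states and has integral $\langle r,r'\rangle=0$. □

Our constructions use a distinguished coordinate $h$ and further coordinates $\xi_x$. We put

$$u_x=h+\xi_x,\qquad u_0=h,$$

so that $\langle u_x,u_y\rangle=1$ whenever $x\ne y$. The point with $\xi_x=1$ and all other coordinates zero is denoted by $e_x$.

**Definition 3.2.** A *link* between distinct indices $x,y$ consists of a new coordinate $g$ and the four forms $u_x\pm g$, $u_y\pm g$. A point *respects* the link if $u_x=u_y$ or $u_xu_y=0$ there.

**Lemma 3.3.**

1. *If $\mathcal R$ contains a link, then every point in the support of a representation respects it.*
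2. *Consider an isotropic measure on the coordinates other than the link coordinates, with all $u_x\ge0$ on its support. Extend it by setting $g=\pm\sqrt{u_xu_y}$ for each link, with independent uniform signs. The extension is isotropic, and the forms of a link are nonnegative wherever that link is respected.*

*Proof.*

1. Lemma 3.1 gives $(u_x+g)(u_y-g)=(u_x-g)(u_y+g)=0$. Adding and subtracting gives $g^2=u_xu_y$ and $g(u_x-u_y)=0$.
2. The signs make all mixed moments involving $g$ vanish, and $\int g^2=\int u_xu_y=1$. Where the link is respected, $|g|=\min\{u_x,u_y\}$. □

**Definition 3.4.** A *chain of length $t$* consists of the forms $h$, $h-\xi_1$, $u_1,\dots,u_t$, together with a link between $\ell$ and $\ell+1$ for each $1\le\ell<t$.

**Lemma 3.5.** *If $\mathcal R$ contains a chain of length $t$, then the support of every representation contains a point with $u_t>h>0$.*

*Proof.* We have $h\ge0$ on the support and $\int h\xi_\ell=0$. Hence, if some point of the support has $h>0$ and $\xi_\ell\ne0$, then some point has $h>0$ and $\xi_\ell>0$.

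This applies to $\ell=1$, since $\int h^2=1$ and $(h-\xi_1)(h+\xi_1)=0$ on the support. If $u_\ell>h>0$ at some point of the support, then Lemma 3.3 gives $u_{\ell+1}\in\{0,u_\ell\}$ there, so $\xi_{\ell+1}\neq0$. The result follows by induction. □

## 4 Entries at Most Two

**Lemma 4.1.** *If linear forms with integer coefficients have squared norms at most two and nonnegative pairwise inner products, then their Gram matrix is completely positive.*

*Proof.* Call a coordinate *mixed* if it occurs with both signs. After changing signs of coordinates, all other coordinates occur only positively.

Let $z_j$ be mixed. A form containing $+z_j$ and a form containing $-z_j$ have nonnegative inner product only if they are $\alpha+z_j$ and $\alpha-z_j$, with $\alpha=\pm z_i$ for some $i\ne j$. Fixing one of the two forms and varying the other shows that a mixed coordinate occurs in exactly one distinct form with each sign. Since $z_i$ occurs with the same sign in two distinct forms, it is not mixed. Thus $\alpha=z_i$, and we call $z_j$ a child of $z_i$.

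For each unmixed $z_i$, take the probability measure under which $z_i=1$, its children are independent uniform signs, and all other coordinates vanish. The sum of these measures is a representation, so Lemma 3.1 applies. □

We now use root lattices, as Cameron, Goethals, Seidel and Shult (1976) [3] did for graphs with least eigenvalue at least $-2$. By Witt's theorem [7, Chapter 4], a positive definite integral lattice generated by vectors of squared norm one or two is an orthogonal sum of lattices $\mathbb Z$, $\mathsf A_m$, $\mathsf D_m$, $\mathsf E_6$, $\mathsf E_7$ and $\mathsf E_8$. The lattices $\mathsf A_m$ and $\mathsf D_m$ are sublattices of $\mathbb Z^{m+1}$ and $\mathbb Z^m$.

**Theorem 4.2.** *An irreducible positive semidefinite matrix with entries in $\{0,1,2\}$ and rank at least nine is completely positive. Strong membership in $\mathcal C^*$ is decidable in polynomial time for all symmetric matrices with entries in $\{0,1,2\}$.*

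*Proof.* Write the matrix as a Gram matrix and decompose the lattice generated by its vectors. A summand of type $\mathsf E$ has minimum squared norm two, so each of our vectors either lies in it or is orthogonal to it. If such a summand occurs, irreducibility puts all the vectors in it, and the rank is at most eight. Otherwise Lemma 4.1 applies.

For the algorithm, reject unless the input is positive semidefinite. Delete zero and repeated rows together with their columns, and split the result into irreducible blocks. The input is completely positive exactly when all the blocks are. Blocks of rank at least nine need no further test. In any other block a row is determined by its entries in at most eight fixed columns, so the order is at most $3^8$. These blocks are decided by a fixed finite table. □

Some condition on the rank is necessary. If $A$ is the adjacency matrix of the Petersen graph, then $2I+A$ is positive semidefinite. Each column $b$ of a nonnegative factor would be supported within an edge, and so would satisfy $b^{\mathsf T}(I-A)b\ge0$. However, $\langle I-A,2I+A\rangle=-10$.

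## 5 Entries at Most Three

Let $G=(V,F)$ be a graph with its edges oriented arbitrarily. A *conflict* is a triple $k=(v,w,i)$ with $(v,w)\in F$ and $i\in\{1,2,3\}$. The *graph coordinates* are $h$, the $\xi_{v,i}$ for $v\in V$ and $i\in\{1,2,3\}$, and one coordinate $f_k$ for each conflict. Their number is $N=1+3|V|+3|F|$. Put

$$u_{v,0}=h,\qquad \Delta_{v,i}=u_{v,i}-u_{v,i-1}.$$

We shall read $\Delta_{v,i}\ne0$ as permission to give $v$ the colour $i$. To the conflict $k=(v,w,i)$ we attach the four forms

$$u_{v,i-1}+f_k,\qquad u_{v,i}+f_k,\qquad u_{w,i-1}-f_k,\qquad u_{w,i}-f_k. \tag{1}$$

Each of the first two is orthogonal to each of the last two. The span of the four resulting products contains

$$(u_{v,i}+f_k)(u_{w,i}-f_k),\qquad \Delta_{v,i}(u_{w,i}-f_k),\qquad (u_{v,i}+f_k)\Delta_{w,i},\qquad \Delta_{v,i}\Delta_{w,i}. \tag{2}$$

We say that $f_k$ *follows $w$* if $\Delta_{w,i}=0$ and $f_k=u_{w,i}$. It *follows $v$* if $\Delta_{v,i}=0$ and $f_k=-u_{v,i}$. Let $\mathcal Z\subset\mathbb R^N$ be the finite set of points at which $h\in\{0,1\}$, every $u_{v,i}$ is in $\{0,1,2\}$, and every $f_k$ follows an end of its edge. On $\mathcal Z$ the forms (1) are nonnegative and the products (2) vanish.

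The set $\mathcal Z$ always carries an isotropic measure $\nu=\nu_1+\nu_0$. Here $\nu_1$ is the probability measure with $h=1$, $\xi=0$ and independent uniform signs $f_k$, and $\nu_0$ has a unit mass at each $e_{v,i}$. The next lemma shows that a small multiple of any other distribution on $\mathcal Z$ can be completed to an isotropic measure.

**Lemma 5.1.** *There is an absolute integer constant $C\ge2$ such that, with $\theta=1/(CN^5)$, every probability measure $\omega$ on $\mathcal Z$ satisfies $\theta\omega\le\mu$ for some isotropic measure $\mu$ on $\mathcal Z$.*

*Proof.* Let $Q$ be a quadratic form which is nonnegative on $\mathcal Z$. Its trace is $\tau=\int Q\,d\nu\ge0$. We shall show that $Q\le CN^5\tau$ on $\mathcal Z$. Farkas' lemma then places $I-\theta\int zz^{\mathsf T}d\omega$ in the cone generated by $\{zz^{\mathsf T}:z\in\mathcal Z\}$, which is the assertion.

Adding multiples of the products (2) changes neither $\tau$ nor the values of $Q$ on $\mathcal Z$. Express $Q$ in the variables $h,\Delta,f$. Using the products in the order listed, we can remove the monomials $f_k^2$, $\Delta_{v,i}f_k$, $\Delta_{w,i}f_k$ and $\Delta_{v,i}\Delta_{w,i}$ for every conflict $k=(v,w,i)$. Now write

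$$Q=q(h,f)+\sum_{v,i}\Delta_{v,i}\,\lambda_{v,i}(h,f)+B(\Delta),$$

with $q,B$ quadratic and each $\lambda_{v,i}$ linear. We bound the coefficients in four steps. The first two use the fact that the multilinear coefficients of a nonnegative function on $\{\pm1\}^m$ are bounded in absolute value by its mean.

1. *The form $q$.* We have
$$\tau=\int Q\,d\nu_1+\sum_{v,i}Q(e_{v,i}),$$
and all terms are nonnegative. Thus $0\le Q(e_{v,i})\le\tau$. Also $q(1,f)$ is multilinear and nonnegative on sign vectors, with mean at most $\tau$. All coefficients of $q$ are therefore at most $\tau$ in absolute value, and $q=O(N^2\tau)$ on $\mathcal Z$.

2. *Terms of $B$ involving one vertex.* Fix $v$, set $h=1$ and $\xi_{w,j}=0$ for $w\ne v$, and let each $f_k$ follow an end other than $v$. This gives a sign vector $f^v$ which yields a point of $\mathcal Z$ for every $(\xi_{v,1},\xi_{v,2},\xi_{v,3})\in\{-1,0,1\}^3$. The mean of $Q$ over the choices in $\{\pm1\}^3$ is
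$$q(1,f^v)+\sum_iQ(e_{v,i})=O(N^2\tau).$$
Hence the coefficients of $\xi_{v,i}\xi_{v,j}$ are $O(N^2\tau)$ for $i\ne j$, and step 1 covers $i=j$. A fixed $3\times3$ change of variables gives the same bound for the coefficients of $\Delta_{v,i}\Delta_{v,j}$ in $B$.

3. *The forms $\lambda_{v,i}$.* Set $h=1$, $\Delta_{v,i}=s\in\{\pm1\}$, and all other differences to zero. For each $f$ giving a point of $\mathcal Z$,
$$0\le Q=s\,\lambda_{v,i}(1,f)+O(N^2\tau). \tag{3}$$
Taking $f=f^v$ and both signs gives $\lambda_{v,i}(1,f^v)=O(N^2\tau)$.

   If the conflict $k$ involves both the vertex $v$ and the index $i$, then $f_k$ does not occur in $\lambda_{v,i}$. Otherwise $f_k$ may follow either end. Switching it from its value in $f^v$ changes it by an amount of absolute value between one and three, in a direction independent of $s$. Applying (3) to the switched point, for both signs $s$, shows that the coefficient of $f_k$ in $\lambda_{v,i}$ is $O(N^2\tau)$. The coefficient of $h$ is consequently $O(N^3\tau)$, and $\lambda_{v,i}=O(N^3\tau)$ on $\mathcal Z$.

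4. *Terms of $B$ involving two vertices.* Let $b$ be the coefficient of a monomial $\Delta_{v,i}\Delta_{w,j}$, with $v\ne w$, which does not belong to a conflict. Set $h=1$, $\Delta_{v,i}=s$, $\Delta_{w,j}=s'$, and all other differences to zero. For any signs $s,s'$, every $f_k$ has an end that it can follow. At the resulting point of $\mathcal Z$ we have $0\le Q=ss'b+O(N^3\tau)$. Hence $b=O(N^3\tau)$.

Thus $Q$ has $O(N^2)$ coefficients, each $O(N^3\tau)$. All its variables are bounded by two in absolute value on $\mathcal Z$, which gives the required bound. □

**Lemma 5.2.** *If $G$ is 3-colourable, then there is a probability measure $\omega$ on $\mathcal Z$, supported on points with $h=1$ and $u_{v,3}=0$ for all $v$, such that*

$$\int f_k\,d\omega=0,\qquad \int\xi_{v,i}\,d\omega=-\frac i3 .$$

*Proof.* Let $c$ be a proper colouring with its three colours permuted uniformly at random. Set $h=1$, and let $u_{v,i}$ be one for $i<c(v)$ and zero otherwise. Then $\xi_{v,i}$ has mean $-i/3$, and $\Delta_{v,i}\ne0$ only for $i=c(v)$.

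For $k=(v,w,i)$, let $f_k$ follow the end whose colour comes later in the order $i,i+1,i+2$ modulo three. This is possible because that end does not have colour $i$. Exchanging the colours of $v$ and $w$ negates $f_k$, so its mean is zero. □

We now complete the construction. Put

$$L=\lceil\log_2(4CN^5+4N)\rceil,\qquad t=L+1,\qquad \gamma=2^{-L},$$

so that

$$4\gamma/\theta+4\gamma|V|\le1. \tag{4}$$

Let $\mathcal R_G$ consist of the forms $u_{v,i}$, the forms (1), a chain of length $t$, and a link between $t$ and $(v,3)$ for every $v\in V$. These forms span the space of linear forms. Let $X_G$ be their Gram matrix. It has order $O(N)$ and is computable in polynomial time.

**Lemma 5.3.** *All entries of $X_G$ lie in $\{0,1,2,3\}$.*

*Proof.* Each form is $h+r$, where $r$ is a signed sum of at most two distinct coordinates other than $h$. An entry $1+\langle r,r'\rangle$ is therefore an integer at most three, and it is negative only if $r$ has two terms and $r'=-r$. This cannot happen, since every $r$ with two terms contains some $+\xi_x$ and none contains any $-\xi_x$. □

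**Lemma 5.4.** *If $X_G\in\mathcal C^*$, then $G$ is 3-colourable.*

*Proof.* By Lemmas 3.1 and 3.5, there is a representation whose support contains a point with $u_t>h>0$. At this point Lemma 3.3 gives $u_{v,3}\in\{0,u_t\}$ for every $v$. Thus $u_{v,3}\ne u_{v,0}$, and we can choose $c(v)$ with $\Delta_{v,c(v)}\ne0$. By Lemma 3.1 the products (2) vanish at this point. In particular $\Delta_{v,i}\Delta_{w,i}=0$ for every conflict $(v,w,i)$, so $c$ is a proper colouring. □

**Lemma 5.5.** *If $G$ is 3-colourable, then $X_G\in\mathcal C^*$.*

*Proof.* We work with the graph coordinates and $\xi_1,\dots,\xi_t$. Call a point *admissible* if its graph coordinates lie in $\mathcal Z$, the forms $h-\xi_1,u_1,\dots,u_t$ are nonnegative, and all links are respected. By Lemmas 3.1 and 3.3 it suffices to find an isotropic measure on admissible points.

Take $\omega$ from Lemma 5.2 and $\mu$ from Lemma 5.1. Write $\mu=\mu_1+\mu_0$ according to whether $h=1$ or $h=0$. By isotropy, $\mu_1$ is a probability measure under which all coordinates other than $h$ have mean zero. Moreover $\mu_1\ge\theta\omega$.

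*The initial measure.* We define a random point with $h=1$. Take independent uniform signs $\sigma_1,\dots,\sigma_L$, and for $\ell\le L$ set

$$\xi_\ell=\begin{cases}\sigma_\ell&\text{if }\sigma_j=1\text{ for all }j<\ell,\\0&\text{otherwise.}\end{cases}$$

Toss an independent coin which shows heads with probability $\theta$. Given the signs and the coin, choose the remaining coordinates as follows.

| Event | Probability | $u_t$ | Law of the graph coordinates |
|---|---|---|---|
| $\xi_L=0$ | $1-2\gamma$ | $1$ | $\nu_1$ |
| $\xi_L=1$ | $\gamma$ | $0$ | $\nu_1$ |
| $\xi_L=-1$, heads | $\gamma\theta$ | $2/\theta$ | $\omega$ |
| $\xi_L=-1$, tails | $\gamma(1-\theta)$ | $0$ | $(\mu_1-\theta\omega)/(1-\theta)$ |

For $\ell<L$ the pair $(u_\ell,u_{\ell+1})$ is one of $(2,2)$, $(2,0)$, $(0,1)$ and $(1,1)$, so its link is respected. The links involving $t$ are also respected. In the first row $u_L=u_t=u_{v,3}=1$, in the third $u_L=u_{v,3}=0$, and in the other two $u_t=0$. Hence the point is admissible.

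To its law we add $\gamma\mu_0+(1-\gamma)\nu_0$, with all chain coordinates zero. These points are admissible too.

*Its moments.* On the graph coordinates the measure is $\gamma\mu+(1-\gamma)\nu$, which is isotropic. The variables $\xi_1,\dots,\xi_L$ have mean zero, are pairwise orthogonal, and satisfy $\int\xi_\ell^2=2^{1-\ell}$. Each graph coordinate $y\ne h$ has conditional mean zero given the signs, so $\int\xi_\ell\, y=0$ for $\ell\le L$.

The table shows that the conditional mean of $\xi_t$ given the signs is $-\xi_L$. It also gives $\int\xi_t\,y=2\gamma\int y\,d\omega$ for every graph coordinate $y\ne h$. The only nonzero mixed moments are therefore

$$\int\xi_t\xi_L=-2\gamma,\qquad \int\xi_t\xi_{v,i}=-\frac{2\gamma i}{3}.$$

Finally, $\int\xi_t^2=4\gamma/\theta-2\gamma$.

*The correction.* Add mass $2\gamma$ at $e_L+e_t$. For every $(v,i)$, move mass $2\gamma i/3$ from $e_{v,i}$ to $e_{v,i}+e_t$. This is possible because $e_{v,i}$ carries mass at least $1-\gamma\ge2\gamma$. The new points are admissible, since $h=\xi_1=0$ there and every $u_x$ is zero or one.

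All mixed moments now vanish. The graph coordinates and $\xi_1$ still have second moment one. Those of $\xi_L$ and $\xi_t$ have become $4\gamma$ and $4\gamma/\theta+4\gamma|V|$, both at most one by (4). Adding suitable masses at the admissible points $e_2,\dots,e_t$ makes the measure isotropic. □

We can now state the main result.

**Theorem 5.6.** *Let $k$ be a fixed nonnegative integer. Strong membership in $\mathcal C^*$ for symmetric matrices with entries in $\{0,\dots,k\}$ is solvable in polynomial time if $k\le2$, and is $\mathcal{NP}$-hard under many-one reductions if $k\ge3$. Hardness persists when every diagonal entry equals three.*

*Proof.* The first assertion follows from Theorem 4.2, Lemmas 5.3 to 5.5, and the $\mathcal{NP}$-hardness of 3-colourability.

For the second, let $X$ have $X_{ii}<3$. Form $X'$ by increasing $X_{ii}$ by one and adding three new indices $j$, each with $X'_{jj}=3$, $X'_{ij}=X'_{ji}=1$ and no other nonzero entries. Then $X'$ is obtained from $X$ by adding three completely positive blocks $\left(\begin{smallmatrix}1/3&1\\1&3\end{smallmatrix}\right)$, so $X\in\mathcal C^*$ implies $X'\in\mathcal C^*$.

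Conversely, in a nonnegative factor of $X'$, the columns which are positive at a new index $j$ are supported in $\{i,j\}$. By Cauchy–Schwarz they contribute at least $1/3$ to $X'_{ii}$. Deleting these three disjoint sets of columns leaves a factorisation of $X$ with $X_{ii}$ possibly decreased, so $X\in\mathcal C^*$. We apply this operation at most twice to each index of $X_G$. □

The matrices have order $O(|V|+|F|)$. Under the exponential time hypothesis, 3-colourability cannot be decided in time $2^{o(|V|+|F|)}$, by Impagliazzo, Paturi and Zane (2001) [12]. Under that hypothesis, complete positivity of $n\times n$ matrices with entries in $\{0,1,2,3\}$ therefore cannot be decided in time $2^{o(n)}$.

## 6 Distance to the Cone and Weak Membership

One might expect a matrix with small integer entries either to lie in $\mathcal C^*$ or to be at distance at least $2^{-\mathrm{poly}(n)}$ from it. A chain shows that this is false. The mechanism is repeated squaring, familiar from Khachiyan's example in semidefinite programming (see Pataki and Touzov (2024) [15]). It also bounds from below the size of separating copositive matrices, the certificates studied by Jarre and Schmallowsky (2009) [13].

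**Theorem 6.1.** *For every $m\ge2$ there is a positive semidefinite matrix $X$ of order $n=10m+2$, with entries in $\{0,1,2,3\}$, such that*

$$0<\operatorname{dist}(X,\mathcal C^*)\le\sqrt{12n}\;2^{-2^{m-2}}.$$

*Every integer copositive matrix $M$ with $\langle M,X\rangle<0$ satisfies $\|M\|\ge2^{2^{m-2}}/\sqrt{12n}$.*

*Proof.* Let $X$ be the Gram matrix of a chain of length $2m$ together with a link between $2m$ and $0$. Its entries are bounded as in Lemma 5.3. A point with $u_{2m}>h>0$ does not respect the last link, so Lemmas 3.1, 3.3 and 3.5 show that $X$ lies outside the closed cone $\mathcal C^*$.

Put $p_j=2^{-2^{j-1}}$, $a_1=2$ and $a_{j+1}=1/p_j$. We define step functions on the probability space $[0,1]$, starting with $h=1$. Let $u_1$ be two on an interval $A_1$ of length $p_1$, and zero elsewhere. Given an interval $A_j$ of length $p_j$, choose disjoint subintervals $B_j$ and $A_{j+1}$ of lengths $p_j/a_j$ and $p_j/a_{j+1}=p_{j+1}$. On $A_j$ set

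$$u_{2j}=a_j\,\chi_{B_j},\qquad u_{2j+1}=a_{j+1}\,\chi_{A_{j+1}},$$

where $\chi$ denotes an indicator function. Off $A_j$ set both equal to one. We stop at $u_{2m}$. All links of the chain are respected, and the last link is respected outside $B_m$.

The functions $\xi_{2j}$ and $\xi_{2j+1}$ vanish off $A_j$ and have mean zero on $A_j$, where all earlier functions are constant. Thus the only nonzero mixed moments are $\int\xi_{2j}\xi_{2j+1}=-p_j$ for $j<m$. We cancel these by adding mass $p_j$ at $e_{2j}+e_{2j+1}$. The second moments of $\xi_{2j}$ and $\xi_{2j+1}$ are then at most $p_ja_j\le1$ and $p_ja_{j+1}=1$, and those of $h$ and $\xi_1$ equal one. Adding masses at $e_2,\dots,e_{2m}$ gives an isotropic measure, which we extend by Lemma 3.3.

This measure gives a real factorisation $X=WW^{\mathsf T}$. The only negative values of the forms occur on $B_m$, where one of the two forms $h\pm g$ of the last link equals $1-\sqrt{a_m}$. Writing $W_+$ for the entrywise positive part of $W$, we get $\|W-W_+\|^2\le p_m$. Since $\|W\|^2=\operatorname{tr}X\le3n$,

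$$\|X-W_+W_+^{\mathsf T}\|\le2\|W\|\,\|W-W_+\|\le\sqrt{12n\,p_m}.$$

Finally, $M$ satisfies $\langle M,X\rangle\le-1$ and $\langle M,W_+W_+^{\mathsf T}\rangle\ge0$, so Cauchy–Schwarz gives the bound on $\|M\|$. □

Theorem 5.6 does not apply to weak membership. Indeed, a matrix with a zero entry never lies in $\mathrm S(\mathcal C^*,-\delta)$, so the second assertion is always valid for it. We need instances well inside the cone, and obtain them from the classical arcsine formula for Gaussian signs.

**Lemma 6.2.** *In every order, $2E+4I\in\mathrm S(\mathcal C^*,-1)$.*

*Proof.* Let $D$ be symmetric with $\|D\|\le1$. The matrix with unit diagonal and off-diagonal entries $\sin(\pi D_{ij}/4)$ is within distance $\pi/4$ of $I$, and so is positive definite. Let $s$ be the vector of signs of a centred Gaussian vector with this covariance. Signs of Gaussians with correlation $\rho$ have correlation $\frac2\pi\arcsin\rho$, so $\mathbb E\,s_is_j=D_{ij}/2$ for $i\ne j$. Hence

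$$2E+4I+D=2\,\mathbb E(\mathbf 1+s)(\mathbf 1+s)^{\mathsf T}+\operatorname{diag}(2+D_{ii})\in\mathcal C^*.\qquad\square$$

We use the following theorem of Petrank (1994) [16]. For some absolute $\varepsilon\in(0,1)$ it is $\mathcal{NP}$-hard, under many-one reductions, to distinguish 3-colourable graphs from graphs in which every assignment of three colours leaves at least an $\varepsilon$ fraction of the edges monochromatic. We call the latter graphs *$\varepsilon$-far*.

Let $G=(V,F)$ have no isolated vertices. Let $H$ be the graph on $V\times\{1,2,3\}$ which joins $(v,i)$ to $(v,j)$ for $i\ne j$, and $(v,i)$ to $(w,i)$ for $vw\in F$.

**Lemma 6.3.** *If $G$ is $\varepsilon$-far and $|\xi_a|+|\xi_b|\le h$ for all edges $ab$ of $H$, then*

$$\sum_{v}\deg(v)\sum_i\xi_{v,i}^2\le\Big(2-\frac\varepsilon4\Big)|F|\,h^2 .$$

*Proof.* We may assume $h=1$. Put $\rho_v=\max_i|\xi_{v,i}|\le1$. If $\rho_v>1/2$, the inner sum is at most $\rho_v^2+2(1-\rho_v)^2\le1$. Otherwise it is at most $3/4$.

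Colour each vertex by an index attaining $\rho_v$. Every monochromatic edge has an end with $\rho_v\le1/2$, so the degrees of these vertices sum to at least $\varepsilon|F|$. All degrees sum to $2|F|$, and the inequality follows. □

**Theorem 6.4.** *There is an absolute constant $k$ such that weak membership in $\mathcal C^*$ is $\mathcal{NP}$-hard, under many-one reductions, for $\delta=1$ and matrices with entries in $\{1,\dots,k\}$.*

*Proof.* Let $R$ have as its $p$ rows the forms $h\pm\xi_a\pm\xi_b$, over all edges $ab$ of $H$ and all four choices of signs. Its columns are nonzero, integer and pairwise orthogonal, and its first column is $\mathbf 1$. For an integer constant $m$ to be fixed, put $q=5mp$ and

$$X=R\operatorname{diag}(3,1,\dots,1)R^{\mathsf T},\qquad Y=(mX+2E)\otimes E_q+4I,$$

where $E_q$ is the all-ones matrix of order $q$. The entries of $X$ lie in $\{1,\dots,5\}$, so those of $Y$ lie in $\{1,\dots,5m+6\}$.

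1. *Suppose that $G$ is 3-colourable.* Let $c$ be a proper colouring with its colours permuted uniformly. Set $h=\sqrt3$, set $\xi_{v,c(v)}=\pm\sqrt3$ with independent uniform signs, and set all other coordinates to zero. This random point $z$ satisfies $Rz\ge0$ and $\mathbb E\,zz^{\mathsf T}=\operatorname{diag}(3,1,\dots,1)$. Thus $X\in\mathcal C^*$, and Lemma 6.2 gives
$$Y=mX\otimes E_q+2E+4I\in\mathrm S(\mathcal C^*,-1).$$

2. *Suppose that $G$ is $\varepsilon$-far.* Assume for a contradiction that $Y+D\in\mathcal C^*$ with $\|D\|\le1$. The nonnegative matrix $P=I\otimes\mathbf 1^{\mathsf T}/q$ satisfies $PP^{\mathsf T}=I/q$. Hence
$$\tfrac1mP(Y+D)P^{\mathsf T}=R\operatorname{diag}\big(3+\tfrac2m,1,\dots,1\big)R^{\mathsf T}+D'\in\mathcal C^*,$$
where $D'$ has spectral norm at most $5/q=1/(mp)$.

   Write this matrix as $\sum yy^{\mathsf T}$ with $y\ge0$. Split each $y$ as $Rz+w$, with $z=(h,\xi)$ and $w$ orthogonal to the range of $R$. The pseudoinverse of $R$ has spectral norm at most one. Summing over the factors therefore gives
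$$\sum h^2\le3+\frac3m,\qquad \sum\xi_a^2\ge1-\frac1m\ \text{ for each }a,\qquad \sum\|w\|^2\le\frac1m .$$
Since $y\ge0$, we have $|\xi_a|+|\xi_b|\le h+\|w\|$ on every edge of $H$. Applying Lemma 6.3 to each factor and summing, we obtain
$$6\Big(1-\frac1m\Big)\le\Big(2-\frac\varepsilon4\Big)\Big(\sqrt{3+3/m}+\sqrt{1/m}\Big)^2 .$$
As $m\to\infty$ the two sides tend to $6$ and $6-3\varepsilon/4$. We fix $m$, depending only on $\varepsilon$, so that the inequality fails. Then $Y\notin\mathrm S(\mathcal C^*,1)$.

In each case only one answer to the weak membership problem is valid, and it determines which case holds. □

Two questions remain. We have not determined the least constant in Theorem 6.4. We also do not know whether strong membership for entries in $\{0,1,2,3\}$ belongs to $\mathcal{NP}$, which is a special case of the question left open in [9].
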